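# MONOTONE LOWER BOUNDS IN THE PARAMETRIC INTERIOR POINT METHODS: A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lagrangian lower bound of a parametric interior point method is monotone for power transformation functions, but not in general. We ask whether it can be replaced by any monotone lower bound that uses the objective only near the current point. Let the order $\xi\Pi'(\xi)/\Pi(\xi)$ of the transformation function stay in $[\alpha,\beta]\subset(0,\infty)$. For regular convex programs, such a bound always exists if and only if $\sqrt\beta-\sqrt\alpha<2$, or $\sqrt\beta-\sqrt\alpha=2$ and $\sqrt\alpha$ is irrational. Below the threshold we give an explicit bound with the best possible constant. The counterexamples use smooth strongly convex objectives on an orthant, a simplex or a cube. Already in two variables, the barrier functions that admit no such bound are dense among all barrier functions. One barrier function, of unbounded order, also excludes bounds that see the trajectory over a parameter range $[r/M,Mr]$, for every fixed $M$.

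## 1. Introduction

An interior point method encloses the optimal value between the current objective value and the current value of the Lagrangian. The upper bound improves as the parameter decreases. The same was proved for the lower bound by Megiddo [5] (logarithmic barrier, linear programs) and by den Hertog, Roos and Terlaky [1, 2] (logarithmic barrier, convex programs; inverse barriers, linear programs). Hamala and Halická [4] covered all power barriers and quasibarriers in convex programming, and all transformation functions for linear programs on simplices and parallelepipeds. They also found a barrier for which the Lagrangian is not monotone. Their example leaves open whether a different lower bound would do. That question is the subject of this paper.

We study the problem

$$f^*=\min\{f(x)\mid g_i(x)\ge0\quad(i=1,\dots,m)\},\tag{1}$$

where $f,-g_i\in C^2(\mathbb R^n)$ are convex, $\mathbf K^0=\{x\mid g_i(x)>0\text{ for all }i\}$ is nonempty, and the optimal set is nonempty and bounded.

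A *transformation function* is a $C^1$ function $\Pi$ on $(0,\infty)$ with $\Pi'>0$, $\Pi(0_+)=0$ and $\Pi(\infty)=\infty$. Let $\Gamma'=-1/\Pi$. We speak of a *barrier* if $\Gamma(0_+)=\infty$, and of a *quasibarrier* otherwise. Put

$$G(x)=\sum_{i=1}^m\Gamma[g_i(x)],\qquad T(x,r)=f(x)+rG(x),\qquad r>0.\tag{2}$$

As in [4], all problems are assumed to be *regular*: the Hessian of $T(\cdot,r)$ is nonsingular on $\mathbf K^0$. The minimum points $x(r)=x_f(r)$ of $T(\cdot,r)$ then form a $C^1$ trajectory, characterized by

$$\nabla f(x)=\sum_iu_i\nabla g_i(x),\qquad u_i\,\Pi[g_i(x)]=r.\tag{3}$$

Let $\Delta(r)=\sum_iu_i(r)g_i(x(r))$ be the duality gap. The Lagrangian satisfies

$$L(r)=f(x(r))-\Delta(r)\le f^*\le f(x(r)),\tag{4}$$

and both bounds tend to $f^*$ as $r\to0_+$ (see [3] and [4, Sections 1 and 2]).

## 2. The Question and the Results

Fix $\Pi$ and the constraints. A *monotone bound* assigns to every objective $f$ as above and every $r>0$ a real number $\Lambda(f,r)$ such that

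$$\Lambda(f,r_1)\le\Lambda(f,r_2)\le f^*\qquad\text{for }0<r_2<r_1.$$

It has *memory* $M\ge1$ if $\Lambda(f,r)=\Lambda(\tilde f,r)$ whenever $f=\tilde f$ in some neighbourhood of the arc $\{x_f(\rho)\mid r/M\le\rho\le Mr\}$. It is *local* if it has memory $1$.

Thus a local bound may use all the constraint data, the parameter, the current point and every derivative of $f$ at that point. No continuity or computability is required. We call $\Pi$ *certifiable* if, for every system of constraints, there is a local monotone bound that tends to $f^*$ as $r\to0_+$.

Three local monotone bounds are classical:

- the Lagrangian, for $\Pi(\xi)=\xi^h$ [4, Theorem 1];
- the value $T(x(r),r)$, for quasibarriers normalized by $\Gamma(0_+)=0$ [4, Propositions 1(d) and 2(a)];
- $f(x(r))-\nu r$, when $G$ is a self-concordant barrier with parameter $\nu$ (cf. [6]).

The best Lagrangian value seen so far is always monotone, but it uses the entire past. We therefore ask: **Which transformation functions admit a local monotone bound of any kind?**

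Define the *order* of $\Pi$ by $h(\xi)=\xi\Pi'(\xi)/\Pi(\xi)$. For $0<\alpha\le\beta<\infty$, let $\mathcal P(\alpha,\beta)$ be the class of transformation functions with $\alpha\le h\le\beta$. Throughout we write

$$A=\sqrt\alpha,\qquad B=\sqrt\beta,\qquad\delta=B-A,\qquad s=\frac{A+B}2,\qquad\theta=\frac A{A+B}.$$

**The first result** (Sections 3–5) is that all members of $\mathcal P(\alpha,\beta)$ are certifiable if and only if

$$\delta<2,\qquad\text{or}\qquad\delta=2\text{ and }\sqrt\alpha\text{ is irrational}.\tag{5}$$

For example, the classes $\mathcal P(1,9)$, $\mathcal P(2,6+4\sqrt2)$ and $\mathcal P(4,16)$ all have $\delta=2$. Only the middle one consists of certifiable functions.

**The second result** is quantitative. For $\delta<2$ the bound $f(x(r))-\frac4{4-\delta^2}\Delta(r)$ is monotone. At $\delta=0$ this is Theorem 1 of [4]. For $0<\delta<2$, no local monotone bound can guarantee a smaller multiple of the gap throughout the class.

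**The third result** (Section 6) concerns two variables. Every barrier can be approximated arbitrarily well by barriers that admit no local monotone bound, whereas every quasibarrier is certifiable. There is also a barrier, of unbounded order, that admits no monotone bound with finite memory.

The nonexistence results hold on simplices and cubes, where the Lagrangian itself is monotone for linear objectives [4, Theorem 3]. They necessarily involve nonlinear objectives, because a linear function is determined by its values near one point.

Conditions on the variation of $h$ have a precedent in demand theory, where $h=-\xi\Gamma''/\Gamma'$ is the relative risk aversion of the utility $-\Gamma$. Extending a theorem of Milleron and of Mitjuschin and Polterovich, Quah [7] proved that demand is monotone if this coefficient varies by at most $4$. Two tools below are borrowed. The bound in Theorem 2 uses the available storage of Willems [8]. Lemma 3 is a variant of an extension theorem of Yan [9, Theorem 3.2]; Example 3.1 of [9] illustrates the difference between local and global convexity that we exploit.

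## 3. Monotone Bounds for $\delta\le2$

Let $\Pi\in\mathcal P(\alpha,\beta)$. Dots denote derivatives with respect to $t=-\ln r$. Along a trajectory put

$$p_i=u_ig_i,\qquad q_i=\sqrt{h(g_i)},\qquad a_i=-\dot g_i/g_i,\qquad b_i=-\dot u_i/u_i.$$

Differentiating the first equation of (3) and multiplying by $\dot x$ gives, as in [4, Lemma 2],

$$\sum_i\dot u_i\dot g_i=\dot x^\top\Big(\nabla^2f-\sum_iu_i\nabla^2g_i\Big)\dot x\ge0.$$

Together with the logarithmic derivative of the second equation, this yields

$$\dot p_i=-p_i(a_i+b_i),\qquad q_i^2a_i+b_i=1,\qquad A\le q_i\le B,\qquad\sum_ip_ia_ib_i\ge0.\tag{6}$$

Moreover,

$$\Delta=\sum_ip_i,\qquad\dot f=-\sum_ip_ia_i.\tag{7}$$

**Lemma 1.** *Let $A\le q\le B$ and $q^2a+b=1$. Put*

$$c(q)=\frac{q^2+AB}{2sq},\qquad Q(q,a)=(sqa-c(q))^2+1-c(q)^2.$$

*Then $0<c(q)\le1$, with $c(q)=1$ only for $q\in\{A,B\}$. In particular $Q\ge0$. Furthermore,*

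$$a+b=(1-\delta^2/4)\,a+s^2ab+Q(q,a).\tag{8}$$

*Proof.* We have $1-c(q)=(q-A)(B-q)/(2sq)$. To obtain (8), substitute $Q=s^2q^2a^2-(q^2+AB)a+1$, $b=1-q^2a$ and $s^2-AB=\delta^2/4$. □

**Theorem 1.** *Let $\Pi\in\mathcal P(\alpha,\beta)$, $\delta<2$ and $\kappa=4/(4-\delta^2)$. Then $\Lambda=f(x(r))-\kappa\Delta(r)$ is a local monotone bound tending to $f^*$.*

*Proof.* Multiply (8) by $p_i$ and sum. By (6) and (7), $-\dot\Delta\ge-\dot f/\kappa$, that is, $\dot\Lambda\ge0$. Since $\Lambda\to f^*$, we also have $\Lambda\le f^*$. □

**Remark 1.** When $\delta<2$, it suffices for certifiability that $\alpha\le h\le\beta$ on some interval $(0,\xi_0]$. Put $\phi(\xi)=\kappa\xi/\Pi(\xi)$ there, and extend $\phi$ continuously by $\phi'=(1+\kappa s^2)/\Pi$. The function $\Lambda=f-r\sum_i\phi(g_i)$ is locally Lipschitz in $t$. The contribution of the $i$th constraint to $\dot\Lambda-\kappa s^2\sum_ip_ia_ib_i$ is

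$$\kappa p_iQ(q_i,a_i)\quad\text{if }g_i<\xi_0,\qquad r\phi(g_i)+\kappa s^2p_iq_i^2a_i^2\quad\text{if }g_i>\xi_0,$$

and it is $r\phi(\xi_0)$ almost everywhere on $\{g_i=\xi_0\}$. Hence $\Lambda$ is monotone. It tends to $f^*$ because $\Delta\to0$ and $x(r)$ stays bounded as $r\to0_+$. In particular, the counterexample $\Pi(\xi)=e^\xi-1$ of [4] is certifiable.

Now let $\delta=2$, so that $A=s-1$ and $B=s+1$. Then $\theta=A/(2A+2)$ is irrational exactly when $A$ is.

A *process* is any solution of (6) on a compact interval, with finitely many exceptional times allowed, in which the $p_i$ are positive, continuous and piecewise $C^1$, and $q_i,a_i,b_i$ are piecewise continuous. It need not come from a problem (1). For a process put $\Delta=\sum_ip_i$, $\pi_i=p_i/\Delta$ and $D=-\dot\Delta/\Delta$. By (6) and the Cauchy–Schwarz inequality,

$$\alpha\sum_i\pi_ia_i^2\le\sum_i\pi_ia_i\le\Big(\sum_i\pi_ia_i^2\Big)^{1/2}.$$

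Therefore

$$\sum_i\pi_ia_i^2\le\alpha^{-2},\qquad0\le\sum_i\pi_ia_i\le\alpha^{-1}.\tag{9}$$

From (6) and (8) we get

$$D=\sum_i\pi_i(a_i+b_i)\ge\sum_i\pi_iQ(q_i,a_i)\ge0,\qquad\dot\pi_i=\pi_iD-\pi_i(a_i+b_i).\tag{10}$$

**Lemma 2.** *Let $\delta=2$ and let $A$ be irrational. There is $\gamma=\gamma(m,A)>0$ such that $\int_0^1D\,dt\ge\gamma$ for every process on $[0,1]$.*

*Proof.* Suppose that $\int_0^1D^k\,dt\to0$ for a sequence of processes. Put $S^k(t)=\{i\mid q_i^k(t)\le s\}$. By (9) and (10) the functions $\pi^k$ are uniformly Lipschitz. Passing to a subsequence, we may assume that

- $D^k\to0$ almost everywhere;
- $\pi^k$ converges uniformly to a Lipschitz function $\pi$;
- for each $S\subset\{1,\dots,m\}$, the indicator of $\{t\mid S^k(t)=S\}$ converges weakly\* in $L^\infty$ to a function $\lambda_S$.

Then $\lambda_S\ge0$ and $\sum_S\lambda_S=1$. Write $\pi(S)=\sum_{i\in S}\pi_i$, $\chi_i=\sum_{S\ni i}\lambda_S$ and $\sigma=(A+B)/(AB)$.

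We claim that for almost every $t$ and every $i$,

$$\pi_i^k(a_i^k+b_i^k)-\sigma\pi_i\big(\mathbf 1_{S^k}(i)-\theta\big)\to0.\tag{11}$$

If $\pi_i(t)=0$, this follows from $|\pi_i^ka_i^k|\le(\pi_i^k)^{1/2}/\alpha$. If $\pi_i(t)>0$ and $D^k(t)\to0$, then $Q(q_i^k,a_i^k)\to0$. By Lemma 1, $q_i^k$ approaches the set $\{A,B\}$ and $sq_i^ka_i^k\to1$. For $a=1/(sq)$ we have $a+b=1+(1-q^2)/(sq)$. This equals $1/A=\sigma(1-\theta)$ at $q=A$, and $-1/B=-\sigma\theta$ at $q=B$. The claim follows.

Summing (11) over $i$ gives $\pi(S^k)\to\theta$. There are finitely many subsets, so for almost every $t$ we have $\pi(S^k)=\theta$ for all large $k$. Consequently $\lambda_S=0$ almost everywhere outside the set $\{t\mid\pi(S)=\theta\}$. Almost everywhere on that set, the derivative of the Lipschitz function $\pi(S)$ vanishes. Hence

$$\sum_i\chi_i\dot\pi_i=\sum_S\lambda_S\,\frac d{dt}\pi(S)=0\quad\text{a.e.}$$

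On the other hand, (10), (11) and weak\* convergence give $\dot\pi_i=\sigma\pi_i(\theta-\chi_i)$. Since $\sum_i\dot\pi_i=0$,

$$0=\sum_i(\theta-\chi_i)\dot\pi_i=\sigma\sum_i\pi_i(\theta-\chi_i)^2\quad\text{a.e.}$$

Thus there is a time at which $\pi(S)=\theta$ whenever $\lambda_S>0$, and $\chi_i=\theta$ whenever $\pi_i>0$. As $\theta$ is irrational, there is a $\mathbb Q$-linear functional $\ell$ on the rational span of $1,\theta,\pi_1,\dots,\pi_m$ with $\ell(1)=0$ and $\ell(\theta)=1$. Then

$$1=\sum_S\lambda_S\,\ell(\pi(S))=\sum_i\chi_i\,\ell(\pi_i)=\theta\sum_i\ell(\pi_i)=\theta\,\ell(1)=0,$$

a contradiction. □

**Theorem 2.** *Let $\delta=2$ and let $\sqrt\alpha$ be irrational. For each $m$ there is a function $V$ on $(0,\infty)^m$ such that, for every $\Pi\in\mathcal P(\alpha,\beta)$ and every system of $m$ constraints,*

$$\Lambda=f(x(r))-V(u_1g_1,\dots,u_mg_m)$$

*is a local monotone bound tending to $f^*$.*

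*Proof.* Let $V(p)$ be the supremum of $\int\sum_ip_i(t)a_i(t)\,dt$ over all processes starting from $p$ at time $0$. By (10) and Lemma 2, $\Delta(t)\le e^{-\gamma\lfloor t\rfloor}\Delta(0)$. Hence (9) gives

$$0\le V(p)\le\frac{\sum_ip_i}{\alpha(1-e^{-\gamma})}.$$

So $\Lambda$ is finite and tends to $f^*$.

The part of a trajectory between $t_1<t_2$, followed by any process starting from $p(t_2)$, is again a process. By (7),

$$V(p(t_1))\ge f|_{t_1}-f|_{t_2}+V(p(t_2)).$$

This is the monotonicity of $\Lambda$, and $\Lambda\le f^*$ follows. □

## 4. Pseudo-trajectories

The counterexamples rest on curves whose short pieces are trajectories of convex programs, although the objective may decrease without limit along the whole curve.

From now on $\Pi\in C^\infty$, and the constraints form a *corner system* in $\mathbb R^n$. This means that $g_i(x)=x_i$ for $i\le n$, and that any remaining constraints are affine and positive at the origin. The orthant, the standard simplex and the unit cube are examples. Every smooth strongly convex objective then gives a regular problem.

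A *pseudo-trajectory* is a smooth curve $(z(\omega),\rho(\omega))\in\mathbf K^0\times(0,\infty)$, defined on an interval $(\omega_*,\infty)$, such that

$$G':=\frac d{d\omega}G(z)>0,\qquad z'^\top y'>0,\qquad\text{where }y=-\rho\nabla G(z).\tag{12}$$

Given the first inequality, the second is equivalent to

$$-\frac{\rho'}\rho>E:=\frac{z'^\top\nabla^2G(z)\,z'}{G'}.\tag{13}$$

In particular, $\rho$ is decreasing.

**Lemma 3.** *Let $F$ be smooth near a compact set $Z$, with positive definite Hessian on $Z$. Suppose that $F(v)>F(z)+\nabla F(z)^\top(v-z)$ for all distinct $z,v\in Z$. Then $F$ agrees near $Z$ with a smooth strongly convex function on $\mathbb R^n$.*

*Proof.* Use Taylor's formula for close pairs of points, and compactness for the other pairs. This gives a compact neighbourhood $U$ of $Z$ and $\varepsilon>0$ such that

$$F(v)\ge F(z)+\nabla F(z)^\top(v-z)+\varepsilon|v-z|^2\qquad(z,v\in U).$$

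For $v\in\mathbb R^n$, let $\tilde F(v)$ be the maximum of the right-hand side over $z\in U$. Then $\tilde F=F$ on $U$, and $\tilde F-\varepsilon|\cdot|^2$ is convex. So the mollifications $F_j$ of $\tilde F$ satisfy $\nabla^2F_j\succeq2\varepsilon I$.

Take a smooth cutoff $\chi$, supported in the interior of $U$ and equal to $1$ near $Z$. On its support, $F_j\to F$ in $C^2$. Hence $F_j+\chi(F-F_j)$ has the required properties for large $j$. □

**Lemma 4.** *Let $(z,\rho)$ be a pseudo-trajectory and $M\ge1$. If $M>1$, assume also that $\rho\to0$ and that $z'(\omega)^\top y'(\bar\omega)>0$ for all large $\omega,\bar\omega$ with $|\ln\rho(\omega)-\ln\rho(\bar\omega)|\le2\ln(2M)$.*

*Then for every large $\omega_0$ (every $\omega_0$ if $M=1$) there is a smooth strongly convex $f$ with $x_f(\rho(\omega_0))=z(\omega_0)$ such that every monotone bound with memory $M$ satisfies*

$$f(z(\omega_0))-\Lambda(f,\rho(\omega_0))\ge\int_{\omega_0}^\infty\rho\,G'\,d\omega.\tag{14}$$

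*In particular, no such bound exists if the integral diverges.*

*Proof.* Let $\varphi$ be a primitive of $y^\top z'=-\rho G'$, and put $C=1+|y'|^2/(z'^\top y')$. Since $G'>0$, the equation $G(z(\omega))=G(x)$ defines a smooth function $\omega(x)$ near the curve. Put

$$F(x)=\Big[\varphi+y^\top(x-z)+\tfrac12C\,|x-z|^2\Big]_{\omega=\omega(x)}.\tag{15}$$

The partial derivative of the bracket with respect to $\omega$ vanishes at $x=z(\omega)$. Hence $F(z)=\varphi$ and $\nabla F(z)=y$.

Let $H=\nabla^2F(z)$. Differentiating the last identity gives $Hz'=y'$. For $v\perp\nabla\omega$, formula (15) gives $v^\top Hv=C|v|^2$. Every vector has the form $\zeta z'+v$ with such a $v$, and

$$(\zeta z'+v)^\top H(\zeta z'+v)=\zeta^2z'^\top y'+2\zeta\,y'^\top v+C|v|^2.$$

By the choice of $C$, the matrix $H$ is positive definite.

Call a compact interval $I$ *good* if $z'(\omega)^\top y'(\bar\omega)>0$ on $I\times I$. For distinct $\omega_1,\omega_2$ in a good interval, in either order,

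$$\varphi(\omega_2)-\varphi(\omega_1)-y(\omega_1)^\top\big(z(\omega_2)-z(\omega_1)\big)=\int_{\omega_1}^{\omega_2}\!\!\int_{\omega_1}^{\omega}z'(\omega)^\top y'(\bar\omega)\,d\bar\omega\,d\omega>0.$$

Lemma 3 supplies a smooth strongly convex $f_I$ equal to $F$ near $z(I)$. Since $\nabla f_I(z)+\rho\nabla G(z)=0$, we have $x_{f_I}(\rho(\omega))=z(\omega)$ for $\omega\in I$.

For $\omega\ge\omega_0$, the set $W_\omega=\rho^{-1}([\rho(\omega)/M,M\rho(\omega)])$ lies in the interior of a good interval. This follows from continuity if $M=1$, and from the extra assumption otherwise. Define

$$\psi(\omega)=\Lambda(f_I,\rho(\omega)),\qquad I\supset W_\omega\text{ good}.$$

As $\Lambda$ has memory $M$, this value does not depend on $I$. A single $I$ serves for all nearby $\omega$, so $\psi$ is locally nondecreasing, and hence nondecreasing. Therefore

$$\psi(\omega_0)\le\psi(\omega)\le f_I^*\le f_I(z(\omega))=\varphi(\omega).$$

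Letting $\omega\to\infty$ proves (14), with $f=f_{I_0}$ for a good interval $I_0\supset W_{\omega_0}$. □

All our curves satisfy $z_i'<0$ and $z\to0$. Put

$$w_i=|z_i'|/\Pi(z_i),\qquad\tau_i=-\ln\Pi(z_i),\qquad\bar\Pi=\max_{i\le n}\Pi(z_i).$$

Then $\Gamma'(z_i)z_i'=w_i$, $\Gamma''(z_i)z_i'^2=w_i\tau_i'$ and $|z'|\le\bar\Pi\sum_iw_i$. The remaining constraints contribute to $G$ a function that is smooth near the origin. So, as $\omega\to\infty$,

$$G'=(1+O(\bar\Pi))\sum_iw_i,\qquad E=(1+O(\bar\Pi))\frac{\sum_iw_i\tau_i'}{\sum_iw_i}+O(|z'|).\tag{16}$$

The last term is integrable, because the coordinates of $z$ are monotone.

## 5. Counterexample of Bounded Order

**Theorem 3.** *Let $\alpha<\beta$ and $\theta=k/n$, where $k,n$ are positive integers. There is a smooth $\Pi\in\mathcal P(\alpha,\beta)$, asymptotic at zero to a multiple of $\xi^{(\alpha+\beta)/2}$, with the following properties.*

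*a) If $\delta\ge2$, no corner system in $\mathbb R^n$ admits a local monotone bound.*

*b) If $\delta<2$ and $\kappa'<4/(4-\delta^2)$, then on the orthant of $\mathbb R^n$ there are a smooth strongly convex $f$ and $r>0$ for which every local monotone bound satisfies $\Lambda(f,r)<f(x(r))-\kappa'\Delta(r)$.*

*Proof.* Let $q_0$ have period $1$, with $q_0=A$ on $[0,\theta)$ and $q_0=B$ on $[\theta,1)$. Choose a smooth $q:(0,\infty)\to[A,B]$ that differs from $q_0$ only on a set of finite measure. Define $X$ and $\Pi$ by

$$X(\omega)=\exp\Big(-\int_1^\omega\frac{dv}{v\,q(v)}\Big),\qquad\Pi(X(\omega))=\exp\Big(-\int_1^\omega\frac{q(v)}v\,dv\Big).\tag{17}$$

Both right-hand sides are decreasing diffeomorphisms of $(0,\infty)$. So $\Pi$ is a smooth transformation function. Its order at $X(\omega)$ is $q(\omega)^2\in[\alpha,\beta]$.

The mean values of $1/q_0$ and $q_0$ are $1/s$ and $(\alpha+\beta)/(2s)=s+\delta^2/(4s)$, respectively. A bounded periodic function of mean zero has a convergent integral against $dv/v$ on $[1,\infty)$. Hence, as $\omega\to\infty$,

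$$X\sim C_1\omega^{-1/s},\qquad\Pi(X)\sim C_2\,\omega^{-(\alpha+\beta)/(2s)}$$

with positive constants. This proves the asymptotic statement. It also gives

$$N(\omega):=\frac{X(\omega)}{\Pi(X(\omega))}\sim C_0\,\omega^{s-\mu},\qquad\mu=\frac{1-\delta^2/4}s.$$

For large $\omega$ put $\omega_i=\omega+i/n$ and $z_i(\omega)=X(\omega_i)$, $i=1,\dots,n$. Then

$$w_i=\frac{N(\omega_i)}{\omega_i\,q(\omega_i)},\qquad\tau_i'=\frac{q(\omega_i)}{\omega_i},\qquad N(\omega_i)=N(\omega)\big(1+O(1/\omega)\big).$$

Outside a set of $\omega$ of finite measure, exactly $k$ of the numbers $q(\omega_i)$ equal $A$ and the others equal $B$. For these $\omega$ we have $\sum_i1/q(\omega_i)=n/s$. Also $\bar\Pi\le\omega^{-A}$ and $|z'|=O(\omega^{-1-1/B})$. Thus (16) becomes

$$G'=\frac{nN(\omega)}{s\,\omega}(1+e_1),\qquad E=\frac s\omega(1+e_2),\qquad\int^\infty|e_j(\omega)|\,\frac{d\omega}\omega<\infty.\tag{18}$$

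Define $\rho$ by $-\rho'/\rho=E+\omega^{-2}$. By (13), $(z,\rho)$ is a pseudo-trajectory. By (18), we may normalize $\rho$ so that $\rho\sim\omega^{-s}$. Then

$$\rho\,G'=(1+o(1))(1+e_1)\,\frac{nC_0}s\,\omega^{-1-\mu}.$$

If $\delta\ge2$, then $\mu\le0$ and the integral in (14) diverges. This proves a).

If $\delta<2$, that integral is asymptotic to $nC_0\,\omega_0^{-\mu}/(s\mu)$ as $\omega_0\to\infty$. On the orthant, the gap at the corresponding point is

$$\rho(\omega_0)\sum_iN(\omega_0+i/n)\sim nC_0\,\omega_0^{-\mu}.$$

The ratio of the two tends to $1/(s\mu)=4/(4-\delta^2)$, so b) follows from Lemma 4. □

**Corollary.** *All members of $\mathcal P(\alpha,\beta)$ are certifiable if and only if (5) holds. If $0<\delta<2$, the constant $4/(4-\delta^2)$ of Theorem 1 is the least one attainable throughout the class by local monotone bounds.*

*Proof.* Theorems 1 and 2 give sufficiency. If $\delta=2$ and $A$ is rational, Theorem 3a) applies directly. If $\delta>2$ or $0<\delta<2$, apply Theorem 3 to subintervals of $[\alpha,\beta]$ with rational $\theta$. These can be taken arbitrarily close to $[\alpha,\beta]$. □

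Four variables suffice for the counterexample in $\mathcal P(1,9)$, and three suffice in $\mathcal P(4,16)$.

## 6. Counterexamples in Two Variables

We now drop the restriction on the order.

**Theorem 4.** *Let $\Pi_0$ be any transformation function of barrier type, and let $\varepsilon:(0,\infty)\to(0,1]$ be continuous. There is a smooth transformation function $\Pi$ with $|\ln(\Pi/\Pi_0)|<\varepsilon$ for which no corner system in $\mathbb R^2$ admits a local monotone bound.*

*Proof.* Choose a decreasing sequence $(\xi_j)_{j\in\mathbb Z}$, running from $\infty$ to $0$, such that

$$\ln\Pi_0(\xi_j)-\ln\Pi_0(\xi_{j+1})<\min_{[\xi_{j+1},\xi_j]}\varepsilon.$$

Choose a smooth $X$ on $\mathbb R$ with $X'<0$, $X(j)=\xi_j$ and

$$|X'(j+\tfrac12)|<2^{-j}\min\{|X'(j)|,|X'(j+1)|\}\qquad(j\ge0).$$

By continuity, $|X'(v)|<2^{-j}|X'(v\pm\frac12)|$ on an open interval $I_j\subset(j,j+1)$ containing $j+\frac12$. Next choose a smooth $\tau$ on $\mathbb R$ with $\tau'>0$, $\tau(j)=-\ln\Pi_0(\xi_j)$ and

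$$\int_{[j,j+1]\setminus I_j}\tau'<2^{-j}\qquad(j\ge0).$$

Define $\Pi(X(v))=e^{-\tau(v)}$. The functions $\Pi$ and $\Pi_0$ are increasing and agree at every $\xi_j$, so $|\ln(\Pi/\Pi_0)|<\varepsilon$. In particular, $\Pi$ is of barrier type.

Put $\omega_1=\omega$, $\omega_2=\omega+\frac12$ and $z_i=X(\omega_i)$. Then $w_i=|X'(\omega_i)|e^{\tau(\omega_i)}$. Since $\tau$ increases by less than $1$ between consecutive integers,

$$\frac{w_i}{w_1+w_2}\le e^22^{-j}\qquad\text{whenever }\omega_i\in I_j.$$

Hence the integral of $w_i\tau_i'/(w_1+w_2)$ over $\omega_i\in[j,j+1]$ is at most $(1+e^2)2^{-j}$. By (16), $\int^\infty E\,d\omega<\infty$.

The equation $-\rho'/\rho=E+\omega^{-2}$ now defines, for large $\omega$, a pseudo-trajectory on which $\rho$ has a positive limit. Since $G(z)\to\infty$, the integral in (14) diverges. □

**Theorem 5.** *There is a smooth transformation function for which no corner system in $\mathbb R^2$ admits a monotone bound with memory $M$, for any finite $M$.*

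*Proof.* For $\omega\ge1$ put

$$\eta(\omega)=2+\sin(\omega^{2/3}),\qquad v(\omega)=\frac1{\omega^2\eta(\omega)^2},\qquad X(\omega)=\int_\omega^\infty v.$$

Let $\Pi$ be a smooth transformation function with $\Pi(X(\omega))=e^{-\omega}$ for large $\omega$. Let $U>0$ solve

$$\frac{U'}U=\frac{\eta'^2}{\cosh^2\eta}-\omega^{-5/6}.$$

Label the two coordinates by $\pm$, and for large $\omega$ define

$$z_\pm=X(\omega\pm\eta),\qquad\rho=\frac{Ue^{-\omega}}{2\cosh\eta}.$$

We have $\eta'=O(\omega^{-1/3})$, while $\eta''$ and $U'/U$ are $O(\omega^{-2/3})$. In particular, $(\ln\rho)'\to-1$.

Since $(\ln v)'=-2\eta'/\eta-2/\omega$ and $(\ln v)''=O(\omega^{-2/3})$, Taylor's formula gives

$$z_\pm'=-v(\omega\pm\eta)(1\pm\eta')=-v(\omega)\big(1\mp\eta'+O(\omega^{-2/3})\big).$$

Next, $\rho/\Pi(z_\pm)=\frac12U(1\pm\tanh\eta)$. The remaining constraints contribute $O(\rho)$ to $y'$. Therefore

$$y_\pm'=\frac U2\Big[\frac{U'}U(1\pm\tanh\eta)\pm\frac{\eta'}{\cosh^2\eta}+O(e^{-\omega})\Big].$$

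Fix $W>0$ and let $|\omega-\bar\omega|\le W$. Then $\eta'(\omega)=\eta'(\bar\omega)+O(\omega^{-2/3})$. Multiplying the last two displays and summing over the signs, we obtain

$$\frac{z'(\omega)^\top y'(\bar\omega)}{v(\omega)U(\bar\omega)}=\Big(\frac{\eta'^2}{\cosh^2\eta}-\frac{U'}U\Big)(\bar\omega)+O(\omega^{-1})=\bar\omega^{-5/6}+O(\omega^{-1}).$$

This is positive for large $\omega$, and so is $G'$ by (16). Since $W$ is arbitrary and $(\ln\rho)'\to-1$, the assumptions of Lemma 4 hold for every $M$.

Finally, $\int_1^\omega\eta'^2\sim\frac23\omega^{1/3}$ and $\eta\le3$. So $\ln U\ge c\,\omega^{1/3}$ for some $c>0$ and all large $\omega$. By (16), $\rho G'\sim Uv\to\infty$, and the integral in (14) diverges. □

**Remark 2.** The order of this last function at $X(\omega)$ is $X(\omega)/v(\omega)$, which tends to infinity. The Corollary concerns local bounds only, and we do not determine how much memory is needed in $\mathcal P(\alpha,\beta)$ when (5) fails.

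## References

1. Den Hertog D., Roos C. and Terlaky T., *On the classical logarithmic barrier function method for a class of smooth convex programming problems*, J. Optim. Theory Appl. **73** (1992), 1–25.
2. Den Hertog D., Roos C. and Terlaky T., *Inverse barrier methods for linear programming*, Report 91–27, Delft University of Technology (1991).
3. Fiacco A. V. and McCormick G. P., *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, New York, 1968.
4. Hamala M. and Halická M., *Monotonicity of the Lagrangian function in the parametric interior point methods of convex programming*, Acta Math. Univ. Comenianae **61** (1992), 41–55.
5. Megiddo N., *Pathways to the optimal set in linear programming*, in Progress in Mathematical Programming, Springer, New York, 1989, pp. 131–158.
6. Nesterov Yu. and Nemirovskii A., *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.
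7. Quah J. K.-H., *The law of demand and risk aversion*, Econometrica **71** (2003), 713–721.
8. Willems J. C., *Dissipative dynamical systems, Part I: General theory*, Arch. Rational Mech. Anal. **45** (1972), 321–351.
9. Yan M., *Extension of convex function*, J. Convex Anal. **21** (2014); arXiv:1207.0944.
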